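\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{\scshape Theorem}
\newtheorem{proposition}{\scshape Proposition}
\newtheorem{lemma}{\scshape Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{\scshape Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\CI}{\mathrm{CI}}
\newcommand{\Rset}{\widehat{\mathcal R}}
\newcommand{\Sset}{\widehat{\mathcal S}}

\title{Efficiently Extrapolating Local Projections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{center}
\begin{minipage}{0.88\textwidth}
\small
\noindent\textsc{Abstract.}\quad
Guo, Wang and Xu (2026) show that an excluded lag reduces the asymptotic variance of a horizon-$h$ local projection (LP) at a unit root from $h$ to less than $2$, provided the autoregression has a known finite order. We determine how much can be gained when the order is infinite. For vector autoregressions with polynomially decaying transitory dynamics, we find the local minimax rate for an impulse response as a function of the horizon, the persistence and the decay. LP attains this rate up to a critical horizon. Beyond it, LP is inefficient by an unbounded factor unless the horizon is comparable to the half-life of the outcome. Under geometric decay at rate $a$ we also find the exact variance bound. At a random walk it is $\min\{h,\log T/(2\log(1/a))\}$ for $h=o(\sqrt{T\log T})$. The bounds are attained by extrapolating one short-horizon LP, using a distant lag as an excluded instrument. The associated confidence intervals are valid uniformly over persistence and over all horizons, and their length has the optimal order.
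\end{minipage}
\end{center}

\section{Introduction}

Local projections (LPs; Jord\`a, 2005) estimate an impulse response by one regression per horizon. Their confidence intervals tolerate persistent data, long horizons and omitted dynamics (Montiel Olea and Plagborg-M\o ller, 2021; Montiel Olea et al., 2024), but they are wide. For a random walk observed over $T$ periods, the lag-augmented LP estimator at horizon $h$ has variance about $h/T$.

Guo, Wang and Xu (2026) ask whether the width can be reduced while the robustness is kept. With one extra lag as an excluded instrument, they lower the variance to $(2-h^{-1})/T$. Their theory fixes the horizon and requires the data to be close to a vector autoregression (VAR) of known order. In infinite-order models they expect no gain, because LP is then semiparametrically efficient (Xu, 2023). The best variance thus appears to be bounded in $h$ in one model and linear in $h$ in the other.

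This paper derives the efficiency bound in the infinite-order model when the horizon and the persistence may vary with $T$. As in Guo et al., the outcome has one root $\rho\in[-1,1]$. We replace the known lag order by a bound $\sum_jw_j^2\|c_j\|^2\le1$ on the moving-average coefficients of the quasi-differenced outcome. There are three main results.

The first is the minimax rate. For $w_j\propto j^s$, the smallest possible estimation error and the shortest possible uniformly valid interval are both of order $R_T$, where
\begin{equation}\label{eq:rate}
R_T^2=\sum_{j=1}^h\frac{\rho^{2(h-j)}}{T+w_j^2}+\frac{h^2\rho^{2h}}{T\tau},
\qquad \tau=\min\Bigl\{T,\frac1{1-|\rho|}\Bigr\}.
\end{equation}
This holds for every $\rho$ and every $h\le T/\log T$, and up to $h=T$ near a unit root. The lower bound applies even when the data happen to follow a low-order VAR.

The second is the exact variance bound for geometric weights. This case keeps the stability condition of Guo et al.\ and drops their bound on the lag order. At a random walk, the bounded variance of the finite-order model is then replaced by one of order $\log T$, with an explicit constant.

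The third is a procedure that attains the bounds without knowing $\rho$. It runs an LP at the horizon $m$ where $w_j$ reaches $\sqrt T$, estimates $\rho$ with an instrument lagged $m+1$ periods, and extrapolates. Its intervals use normal critical values and cover the responses at all horizons $h>m$ simultaneously. This includes horizons proportional to $T$, where LP inference fails at a unit root.

\textbf{Literature}. Montiel Olea and Plagborg-M\o ller (2021) prove uniform validity of LP for $h=o(T)$ in finite-order VARs, and Xu (2023) treats infinite order. Mikusheva (2012) and Inoue and Kilian (2020) study uniform inference based on finite-order autoregressions. Montiel Olea et al.\ (2024) show that robustness leaves little room to improve on LP in stationary, locally misspecified models at fixed horizons. Our bounds agree with that conclusion below the critical horizon and show where it ends. Smoothing and averaging methods (Barnichon and Brownlees, 2019; Chen, Pesavento and Vonnak, 2026; Nemtyrev and Boldea, 2026) also trade bias for variance. We know of no earlier efficiency bound for infinite-order models that covers growing horizons and unknown persistence.

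Several ingredients are borrowed. Pesavento and Rossi (2006) build long-horizon intervals from a confidence set for the largest root, under local-to-unity asymptotics with $h\propto T$. Distant lags as instruments for that root go back to Hall (1989), and bounded instruments that restore normality to So and Shin (1999). Bias-aware intervals and the limits to their adaptation are developed by Donoho (1994), Low (1997) and Armstrong and Koles\'ar (2018). At a known unit root, our problem is related to estimating a spectral density at frequency zero. Faust (1999) and P\"otscher (2002) show that this requires prior restrictions, and Efromovich (1998) obtains a sharp $\log T/T$ risk for analytic spectral densities.

\textbf{Outline}. Section~\ref{sec:method} describes the procedure and Section~\ref{sec:ill} illustrates the results at a unit root. Section~\ref{sec:unif} establishes coverage, and Section~\ref{sec:eff} gives the efficiency bounds. Proofs are in the appendices.

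\textbf{Notation}. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. The $\ell^1$ and $\ell^2$ norms of a power series are those of its coefficient sequence. We write $x\wedge y=\min\{x,y\}$, use $\lesssim$ for inequality up to a constant that does not depend on $T$, and use $\asymp$ when this holds in both directions. The standard normal distribution function is $\Phi$, and $\kappa_\alpha=\Phi^{-1}(1-\alpha/2)$. We set $0^0=1$.

\section{Extrapolated local projections}\label{sec:method}

\subsection{Model and target parameter}

We observe $y_1,\dots,y_T\in\mathbb R^K$ from
\begin{equation}\label{eq:model}
y_t=Dy_{t-1}+\xi_t,\qquad \xi_t=C(L)u_t=\sum_{j\ge0}C_ju_{t-j},\qquad C_0=I_K,
\end{equation}
with $y_t=u_t=0$ for $t\le0$. The innovations have covariance matrix $\Sigma$. With $B(z)=C(z)^{-1}$, this is the infinite-order VAR $B(L)(I_K-DL)y_t=u_t$.

The outcome is $x_t=\nu_1'y_t$, where $\nu_1$ is the first unit vector, and the first row of $D$ is $\rho\nu_1'$. Put $c_j=C_j'\nu_1$ and $c(z)=\sum_jc_jz^j$. For a given unit vector $\mu$, the target is
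\[
\theta_h=\mu'\beta_h,\qquad \beta_h=\sum_{j=0}^h\rho^{h-j}c_j .
\]
The $h$-step forecast error is $e_{t,h}=\sum_{j=1}^h\beta_{h-j}'u_{t+j}$, with variance $\sigma_h^2=\sum_{j<h}\beta_j'\Sigma\beta_j$.

The researcher specifies weights such that
\begin{equation}\label{eq:ball}
\sum_{j\ge1}w_j^2\|c_j\|^2\le1 .
\end{equation}
Fix $s>3/2$, $M>0$ and $a\in(0,1)$. We consider two cases, each with its own critical horizon $m$:
\[
\begin{array}{lll}
\text{polynomial:}& w_j=j^s/M, & m=\lceil (M^2T)^{1/(2s)}\rceil;\\[4pt]
\text{geometric:}& w_j=a^{-j}/M,\quad & m=\lceil \log T/(2\log(1/a))+\log\log T\rceil .
\end{array}
\]
For $h>m$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:extrap}
|\theta_h-\rho^{h-m}\theta_m|\le b_h(\rho),\qquad
b_h(r)^2:=\sum_{j=m+1}^h\frac{r^{2(h-j)}}{w_j^2}.
\end{equation}
It is therefore enough to estimate $\theta_m$ and $\rho$.

\subsection{A short projection and a distant instrument}

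Let $p=\lceil T^{1/(2s)}\rceil$ and $W_t=(y_{t-1}',\dots,y_{t-p}')'$. For $n\le m$, regress $x_{t+n}$ on $y_t$ and $W_t$ by least squares over $t=1,\dots,T-n$. Let $\widehat\beta_n$ be the coefficient on $y_t$ and $T\widehat\sigma_n^2$ the residual sum of squares. Let $T\widehat\Sigma_n$ be the cross-product matrix of $y_t$ after $W_t$ is partialled out. The LP estimator and its standard error are
\[
\widehat\theta_n=\mu'\widehat\beta_n,\qquad
\widehat s_n=\widehat\sigma_n\bigl(\mu'\widehat\Sigma_n^{-1}\mu/T\bigr)^{1/2}.
\]
Write $\widehat\Sigma=\widehat\Sigma_m$.

By \eqref{eq:ball}, the quasi-difference $x_t-\rho x_{t-1}$ is nearly unpredictable $m+1$ periods ahead. Choose $\lambda_T\to\infty$ with $\lambda_T^2=o(T)$, for example $\lambda_T^2=T/\log T$. Let $z_t$ be $x_t$ clipped to $[-\lambda_T,\lambda_T]$ for $1\le t\le T-m-1$, and zero otherwise. Define
\[
N(r)=\sum_tz_t(x_{t+m+1}-rx_{t+m}),\qquad Z^2=\sum_tz_t^2 .
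\]
Let $\widehat\rho$ minimize $|N(r)|$ over the interval
\[
\Sset=\Bigl\{r\in[-1,1]:\ \sum_{j=0}^{m-1}r^{2j}\le1+2\bar C^2\|\widehat\Sigma^{-1}\|\widehat\sigma_m^2\Bigr\},
\]
where $\bar C$ is the constant in Assumption~\ref{ass:par} below. Thus $\widehat\rho$ is an instrumental variables estimator, truncated to exclude roots that are incompatible with the forecast error variance.

\medskip
\noindent\textbf{Definition}. The extrapolated LP estimator is $\widetilde\theta_h=\widehat\theta_h$ for $h\le m$, and $\widetilde\theta_h=\widehat\rho^{\,h-m}\widehat\theta_m$ for $h>m$.

\subsection{Confidence intervals}

Let $\widehat\gamma_j(r)=T^{-1}\sum_{t=1}^T(x_t-rx_{t-1})(x_{t-|j|}-rx_{t-|j|-1})$. Let $\widehat v(r)$ be the sum $\sum_{|t-t'|\le m}z_tz_{t'}\widehat\gamma_{t-t'}(r)$, truncated to $[0,\bar C^2\|\widehat\Sigma\|Z^2]$. Split the significance level as $\alpha=\alpha_1+\alpha_2$ with $\alpha_1,\alpha_2>0$. The confidence set for the root is
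\[
\Rset=\{\widehat\rho\}\cup\Bigl\{r\in\Sset:\ |N(r)|\le\kappa_{\alpha_1}\widehat v(r)^{1/2}+Z\,(T\|\widehat\Sigma\|)^{1/2}/w_m\Bigr\}.
\]
For $h\le m$, let $\CI_h$ be the usual LP interval $\widehat\theta_h\pm\kappa_\alpha\widehat s_h$. For $h>m$, let $\CI_h$ be the smallest interval containing
\begin{equation}\label{eq:ci}
r^{h-m}\widehat\theta_m\pm\bigl\{|r|^{h-m}\kappa_{\alpha_2}\widehat s_m+b_h(r)\bigr\}
\qquad\text{for all }r\in\Rset .
\end{equation}
The search is over a scalar, whatever the dimension of the VAR. The two truncations involving $\bar C$ serve only to control the length.

\section{Illustration with unit-root data}\label{sec:ill}

Table~\ref{tab} specializes the results of Section~\ref{sec:eff} to a scalar Gaussian random walk. There are three ranges of horizons. Up to $m$, LP has the optimal order. Between $m$ and $\sqrt{mT}$, the bound is flat while the LP variance keeps growing. Beyond $\sqrt{mT}$, uncertainty about the root dominates.

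\begin{table}[ht]
\centering
\caption{Asymptotic variances and efficiency bounds at a random walk, multiplied by $T$}
\label{tab}
\begin{tabular}{l|l|l}
\hline\hline
& Value & Horizons\\
\hline
Lag-augmented LP & $h$ & $h=o(T)$\\
GMM$(2,3)$ of Guo et al. & $2-1/h$ & fixed $h$\\
Bound, geometric case & $\min\{h,\log T/(2\log(1/a))\}$ & $h=o(\sqrt{T\log T})$\\
Bound, polynomial case & order $\min\{h,T^{1/(2s)}\}+h^2/T$ & $h\le T$\\
\hline\hline
\end{tabular}
\end{table}

The GMM variance lies below the bounds because it treats the exclusion of a nearby lag as exact. The following population calculation shows what the estimator targets when the exclusion fails.

Suppose $\Delta y_t=C(L)u_t$ is stationary and Gaussian, with $\Sigma$ nonsingular, $\sum_jj\|C_j\|<\infty$, and $\det C(z)\ne0$ for $|z|\le1$. Fix $d\ge1$ and put $S_t=(\Delta y_t',\dots,\Delta y_{t-d+1}')'$. With the unit roots imposed, GMM$(d+1,d+2)$ regresses $x_{t+h}-x_t$ on $S_t$, using $S_t$ and $\Delta y_{t-d}$ as instruments. Its weight is the inverse of the long-run variance, assumed nonsingular, of the instruments times the least squares residual. Let $\eta_h$ be the population GMM coefficient. Let $\mathbf AS_t$ be the linear projection of $S_{t+1}$ on $S_t$, and let $\nu$ select $\Delta x_t$ from $S_t$.

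\begin{proposition}\label{prop:var}
As $h\to\infty$, $\eta_h\to\sum_{j\ge1}(\mathbf A')^j\nu$. This is the long-run forecast coefficient of the fitted VAR$(d)$ in differences, whether or not that VAR is correctly specified.
\end{proposition}

Optimal weighting selects overdifferenced instruments, whose moment conditions telescope to the first $d$ autocovariances. For example, if $\Delta x_t=u_t+\phi u_{t-2}$ with $|\phi|<1$ and $d=1$, the GMM response tends to $1$ while the true response is $1+\phi$. The bounded variance thus comes from an implicit extrapolation of short-horizon information. Section~\ref{sec:method} makes the extrapolation explicit and starts it at a horizon that \eqref{eq:ball} justifies.

\section{Uniform inference}\label{sec:unif}

Fix $\bar C>3$ and one of the two weight sequences.

\begin{assumption}[Parameter space]\label{ass:par}
(i) The first row of $D$ is $\rho\nu_1'$, $\|D\|\le\bar C$, and all eigenvalues of $D$ have modulus at most one.
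(ii) Each of $\sum_j\|C_j\|$, $\sum_j\|B_j\|$ and $\sum_jj^{2s}\|B_j\|^2$ is at most $\bar C$.
(iii) Inequality \eqref{eq:ball} holds.
\end{assumption}

\begin{assumption}[Innovations]\label{ass:inn}
The vectors $u_1,u_2,\dots$ are independent, with mean zero and common covariance matrix $\Sigma$. Moreover, $\|\Sigma^{-1}\|\le\bar C$ and $\E\|u_t\|^4\le\bar C$.
\end{assumption}

Let $\mathcal P$ be the set of laws that satisfy both assumptions. For suitable constants, Assumption~\ref{ass:par} contains the coefficient space of Guo et al., in which $D$ is diagonal and $B(z)$ is a stable polynomial of fixed degree. It also allows cointegration, and complex or repeated unit roots in the other variables. No condition on sample moment matrices is needed. On the other hand, Assumption~\ref{ass:inn} excludes the conditional heteroskedasticity that they allow.

\begin{theorem}[Coverage at all horizons]\label{thm:cover}
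In both the polynomial and the geometric case,
\[
\lim_{T\to\infty}\sup_{P\in\mathcal P}\max_{1\le h\le m}\bigl|P(\theta_h\in\CI_h)-(1-\alpha)\bigr|=0
\]
and
\[
\liminf_{T\to\infty}\inf_{P\in\mathcal P}P\bigl(\theta_h\in\CI_h\text{ for all }h>m\bigr)\ge1-\alpha .
\]
\end{theorem}

\section{Efficiency bounds}\label{sec:eff}

We consider sequences of laws $P_T\in\mathcal P$ and horizons $h=h_T$. Call $P_T$ \emph{interior} if the innovations are Gaussian, $\Sigma$ and $C(z)$ do not depend on $T$, the inequalities in Assumption~\ref{ass:par}(ii)--(iii) are strict, and $\limsup_T\|D\|<\bar C$. The matrix $D$, and hence $\rho$, may otherwise vary freely with $T$.

\subsection{The minimax rate}

The horizon is restricted by $1\le h\le T$ and
\begin{equation}\label{eq:H}
h=O\bigl(\sqrt{T\tau}+T/\log T\bigr)\ \ \text{(polynomial case)},\qquad
h=O(\tau)\ \ \text{(geometric case)}.
\end{equation}

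\begin{theorem}[Minimax rate]\label{thm:rate}
Suppose \eqref{eq:H} holds, and let $R_T$ be given by \eqref{eq:rate}.

\textup{(i)} Along every sequence $P_T\in\mathcal P$,
\[
|\widetilde\theta_h-\theta_h|+\operatorname{length}(\CI_h)=O_p(R_T).
\]

\textup{(ii)} Let $P_T$ be interior, with $\mu'c(1)\ne0$ and $\mu'c(-1)\ne0$. For every $\eta>0$ there are $c_0>0$ and $P_T'\in\mathcal P$ such that, for all large $T$, the two laws of the sample are within total variation distance $\eta$ and
\[
|\theta_h(P_T')-\theta_h(P_T)|\ge c_0R_T .
\]
Consequently, every estimator errs by at least $c_0R_T/2$ with probability at least $(1-\eta)/2$ under one of the two laws. Every interval $I_T$ with asymptotic coverage at least $1-\alpha$ uniformly over $\mathcal P$ satisfies
\[
\liminf_{T\to\infty}P_T\{\operatorname{length}(I_T)\ge c_0R_T\}\ge1-2\alpha-\eta .
\]
\end{theorem}

The LP standard error is of order $\sigma_h/\sqrt T\asymp\{(h\wedge\tau)/T\}^{1/2}$. In the polynomial case, $R_T$ is of smaller order exactly when
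\[
h/m\to\infty\qquad\text{and}\qquad|\log(h/\tau)|\to\infty .
\]
So LP is rate optimal at horizons of order $m$ or less, and at horizons comparable to $\tau$, and nowhere else. A worst case taken over $\rho$ would conceal the gain, since it would select $\tau\asymp h$.

Part (i) shows that an interval can adapt to unknown persistence at no cost in rate. Part (ii) shows that it cannot adapt to the decay. An interval that is valid over a polynomial class must have length of order at least $R_T$ even when the data are AR(1). Some prior bound such as \eqref{eq:ball} is thus needed for any gain in rate.

\subsection{The exact bound under geometric decay}

Consider the geometric case, and put $m_-=\lfloor\log T/(2\log(1/a))-\log\log T\rfloor$. Call a sequence $(P_T,h)$ \emph{regular} if it satisfies one of
\[
\text{(a) } h\le m_-;\qquad
\text{(b) } h=O(\tau)\text{ and }\tau=o(\lambda_T^2);\qquad
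\text{(c) } h^2=o(m\tau).
\]
Cases (a) and (c) include exact unit roots. With $n=h\wedge m$ and $k=h-n$, define
\begin{equation}\label{eq:V}
V_T=\rho^{2k}\sigma_n^2\,\mu'\Sigma^{-1}\mu+k^2(1-\rho^2)\rho^{2(k-m)}\theta_m^2,
\end{equation}
where the second term is absent if $k=0$.

\begin{theorem}[Exact efficiency]\label{thm:sharp}
Let $(P_T,h)$ be regular, with $P_T\in\mathcal P$.

\textup{(i)} Under $P_T$, $\sqrt{T/V_T}\,(\widetilde\theta_h-\theta_h)\xrightarrow{d}N(0,1)$.

\textup{(ii)} If $P_T$ is interior, there are laws $P_{T,g}\in\mathcal P$, $g\in\mathbb R$, contiguous to $P_T$, with the following property. For every estimator $\check\theta$ and every nondecreasing, lower semicontinuous loss $\mathcal L\ge0$,
\[
\sup_{G\text{ finite}}\liminf_{T\to\infty}\max_{g\in G}
\E_{P_{T,g}}\mathcal L\bigl(\sqrt{T/V_T}\,|\check\theta-\theta_h(P_{T,g})|\bigr)\ge\E\mathcal L(|N(0,1)|).
\]
In particular, suppose an interval has length at most $2\kappa\sqrt{V_T/T}$ with $P_T$-probability tending to one. Then its worst-case coverage over $\mathcal P$ is at most $2\Phi(\kappa)-1+o(1)$.
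\end{theorem}

For $h\le m_-$, the bound is the LP variance at every level of persistence. This confirms the expectation of Guo et al.\ at short horizons. For instance, at $h=12$, any interval that is as short at the random walk as their 90\% Wald interval has asymptotic worst-case coverage below 49\%.

At longer horizons the conclusion reverses. At a random walk with $h=\lfloor\sqrt T\rfloor$, the LP variance exceeds the attainable bound by a factor of order $\sqrt T/\log T$. In case (c) with $h>m$, the proof also shows that $\CI_h$ has length $2\kappa_{\alpha_2}\sqrt{V_T/T}\{1+o_p(1)\}$. This is arbitrarily close to the optimal length when $\alpha_1$ is small.

\section{Conclusion}

Large gains over local projections do not require a finite lag order. They require a bound on how slowly the transitory dynamics decay, and they begin at the horizon where that bound falls below the sampling error. A short projection and a distant instrument deliver these gains with uniformly valid inference. The results are asymptotic. They assume independent innovations, zero initial values, no deterministic terms and one persistent root in the outcome. In the polynomial case, and when a nearly unit root contributes to the error, we have determined the optimal rate but not the optimal constant.

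\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Armstrong, T. B. and M. Koles\'ar (2018): ``Optimal inference in a class of regression models,'' \emph{Econometrica}, 86, 655--683.

Barnichon, R. and C. Brownlees (2019): ``Impulse response estimation by smooth local projections,'' \emph{Review of Economics and Statistics}, 101, 522--530.

Boucheron, S., G. Lugosi and P. Massart (2013): \emph{Concentration Inequalities}, Oxford University Press.

Chen, C., E. Pesavento and B. Vonnak (2026): ``Estimator averaging of local projection and VAR impulse responses,'' arXiv:2605.05456.

Donoho, D. L. (1994): ``Statistical estimation and optimal recovery,'' \emph{Annals of Statistics}, 22, 238--270.

Efromovich, S. (1998): ``Data-driven efficient estimation of the spectral density,'' \emph{Journal of the American Statistical Association}, 93, 762--769.

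Faust, J. (1999): ``Conventional confidence intervals for points on spectrum have confidence level zero,'' \emph{Econometrica}, 67, 629--637.

Guo, J., E. Wang and K.-L. Xu (2026): ``Intentionally overidentifying local projections,'' arXiv:2610.13269.

Hall, A. (1989): ``Testing for a unit root in the presence of moving average errors,'' \emph{Biometrika}, 76, 49--56.

Hall, P. and C. C. Heyde (1980): \emph{Martingale Limit Theory and Its Application}, Academic Press.

Inoue, A. and L. Kilian (2020): ``The uniform validity of impulse response inference in autoregressions,'' \emph{Journal of Econometrics}, 215, 450--472.

Jord\`a, \`O. (2005): ``Estimation and inference of impulse responses by local projections,'' \emph{American Economic Review}, 95, 161--182.

Lai, T. L. and C. Z. Wei (1982): ``Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems,'' \emph{Annals of Statistics}, 10, 154--166.

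Low, M. G. (1997): ``On nonparametric confidence intervals,'' \emph{Annals of Statistics}, 25, 2547--2554.

Mikusheva, A. (2012): ``One-dimensional inference in autoregressive models with the potential presence of a unit root,'' \emph{Econometrica}, 80, 173--212.

Montiel Olea, J. L. and M. Plagborg-M\o ller (2021): ``Local projection inference is simpler and more robust than you think,'' \emph{Econometrica}, 89, 1789--1823.

Montiel Olea, J. L., M. Plagborg-M\o ller, E. Qian and C. K. Wolf (2024): ``Double robustness of local projections and some unpleasant VARithmetic,'' arXiv:2405.09509.

Nemtyrev, A. and O. Boldea (2026): ``Targeted local projections,'' arXiv:2603.00248.

Pesavento, E. and B. Rossi (2006): ``Small-sample confidence intervals for multivariate impulse response functions at long horizons,'' \emph{Journal of Applied Econometrics}, 21, 1135--1155.

P\"otscher, B. M. (2002): ``Lower risk bounds and properties of confidence sets for ill-posed estimation problems with applications to spectral density and persistence estimation, unit roots, and estimation of long memory parameters,'' \emph{Econometrica}, 70, 1035--1065.

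So, B. S. and D. W. Shin (1999): ``Cauchy estimators for autoregressive processes with applications to unit root tests and confidence intervals,'' \emph{Econometric Theory}, 15, 165--176.

van der Vaart, A. W. and J. A. Wellner (1996): \emph{Weak Convergence and Empirical Processes}, Springer.

Xu, K.-L. (2023): ``Local projection based inference under general conditions,'' working paper, Indiana University.
\par\endgroup

\appendix
\numberwithin{equation}{section}

\section{Proof of Proposition~\ref{prop:var}}

The instruments are an invertible linear transformation of $(\Delta S_t',\Delta y_t')'$. Partition the moments as $g_1(\eta),g_2(\eta)$ and their long-run variance as $(\Omega_{ij})$ accordingly. Let $e_t$ be the population least squares residual. The least squares coefficient is bounded in $h$.

The process $\Delta S_te_t$ differs from $S_t(e_t-e_{t+1})$ by a first difference. Since $e_t-e_{t+1}$ is a linear process whose $\ell^1$ norm is bounded in $h$, we have $\Omega_{11}=O(1)$. With $\Gamma_j=\E[\Delta y_t\Delta y_{t-j}']$, Gaussianity gives
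\[
\Omega_{22}=\sum_j\Gamma_j\E[e_te_{t-j}]+\sum_j\E[\Delta y_te_{t-j}]\,\E[e_t\Delta y_{t-j}'].
\]
The ratios $\E[e_te_{t-j}]/h$ are uniformly bounded and tend to $c(1)'\Sigma c(1)>0$ for each $j$. In the second sum both factors are bounded, and one is $O(\sum_{i\ge|j|-d}\|\Gamma_i\|)$, so that sum is $O(1)$. Hence $\Omega_{22}/h$ has a positive definite limit, and $\Lambda=\Omega_{12}\Omega_{22}^{-1}=O(h^{-1/2})$ by Cauchy--Schwarz.

The map $g_2$ is affine with bounded coefficients. By stationarity,
\[
g_1(\eta)=\E[S_tS_t']\{\mathbf A'\nu-(I-\mathbf A')\eta\}-\E[S_t\Delta x_{t+h+1}].
\]
The last term tends to zero, and the Yule--Walker matrix $\mathbf A$ is stable. The GMM criterion equals
\[
g_2'\Omega_{22}^{-1}g_2+(g_1-\Lambda g_2)'(\Omega_{11}-\Lambda\Omega_{21})^{-1}(g_1-\Lambda g_2).
\]
For large $h$, the map $g_1-\Lambda g_2$ has a bounded zero, at which the criterion is $O(1/h)$. Since $\Omega_{11}=O(1)$, it follows that $(g_1-\Lambda g_2)(\eta_h)\to0$. Therefore $\eta_h\to(I-\mathbf A')^{-1}\mathbf A'\nu$. \qed

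\section{Proofs of Theorems~\ref{thm:cover}--\ref{thm:sharp}}

We work along an arbitrary sequence in $\mathcal P$ and pass to subsequences when separating cases. Let $\E_t$ denote expectation given $\mathcal F_t=\sigma(u_i:i\le t)$.

The transformation $y_t\mapsto(-1)^ty_t$ replaces $(D,C(z))$ by $(-D,C(-z))$ and preserves $\mathcal P$. It multiplies $\theta_h$, $\widetilde\theta_h$ and $\CI_h$ by $(-1)^h$. We may therefore assume $\rho\ge0$.

In both cases $w_j\gtrsim j^s$, $m\lesssim p$, and $w_m^2\ge T$ for large $T$. Since $s>3/2$, we have $\sum_jj(\|c_j\|+\|B_j\|)\lesssim1$. The series $\beta(z)=\sum_j\beta_jz^j$ satisfies $\beta(z)=c(z)/(1-\rho z)$, and $c(z)'B(z)\nu_1=1$. Young's convolution inequality then gives, for $1\le n\le T$,
\begin{equation}\label{eq:basic}
\|\beta_n\|\lesssim1,\qquad\sum_{j<n}\|\beta_j\|\lesssim n\wedge\tau\asymp\sigma_n^2=\E x_n^2,\qquad
\sum_{j<n}\rho^{2j}\le\bar C^2\|\Sigma^{-1}\|\sigma_n^2 .
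\end{equation}
Put $\bar c=c(1)$, $\omega^2=\bar c'\Sigma\bar c\asymp1$, and
\[
\zeta=\lambda_T\wedge\sqrt\tau,\qquad H=\sum_tz_tx_{t+m},\qquad\Delta=\sup_{r\in\Rset}|r-\rho| .
\]
For a matrix series $F(z)=\sum_{j\ge1}F_jz^j$, define
\[
Q_T(F)=T^{-1/2}\sum_{t=1}^Tu_t'\Sigma^{-1}F(L)u_t,\qquad
\|F\|_\Sigma^2=\sum_j\operatorname{tr}(F_j'\Sigma^{-1}F_j\Sigma).
\]
Then $\E Q_T(F)^2\le\|F\|_\Sigma^2$. The lemmas used below are stated in Section~\ref{sec:lem}.

\subsection{Proof of Theorem~\ref{thm:cover}}

Lemmas~\ref{lem:quad}(ii) and~\ref{lem:lp} give $(\widehat\theta_n-\theta_n)/\widehat s_n\xrightarrow{d}N(0,1)$ for any sequence $n\le m$. This proves the first claim. Together with Lemma~\ref{lem:root}(i), it shows that the event
\[
\{\rho\in\Rset,\ |\widehat\theta_m-\theta_m|\le\kappa_{\alpha_2}\widehat s_m\}
\]
has probability at least $1-\alpha-o(1)$. On this event, \eqref{eq:extrap} and \eqref{eq:ci} imply $\theta_h\in\CI_h$ for every $h>m$. \qed

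\subsection{Proof of Theorem~\ref{thm:rate}}

Write the two terms in \eqref{eq:rate} as $R_1^2$ and $R_2^2$, and put $k=h-m$ when $h>m$. We have
\begin{equation}\label{eq:R1}
R_1^2\asymp\frac{h\wedge\tau}T\quad(h\le m),\qquad
R_1^2\gtrsim\rho^{2k}\frac{m\wedge\tau}T+b_h(\rho)^2\quad(h>m).
\end{equation}
In the polynomial case this follows because $w_j^2\lesssim T$ for $j\le m$ and $w_j^2\ge T$ for $j\ge m$. In the geometric case $w_j^2\lesssim T$ for $j\le m_-$. If $h>m_-$, then \eqref{eq:H} gives $\rho^h\gtrsim1$, so omitting $m-m_-=o(m)$ terms does not change the order. In the polynomial case we also have
\begin{equation}\label{eq:R1b}
R_1^2\gtrsim(h\wedge\tau)h^{-2s}\qquad(h>m).
\end{equation}

\medskip\noindent\emph{Proof of (i).}
For $h\le m$, use Lemma~\ref{lem:lp}, \eqref{eq:basic} and \eqref{eq:R1}. Let $h>m$. Since $\widetilde\theta_h\in\CI_h$, it suffices to bound the distance from $\theta_h$ to the endpoints in \eqref{eq:ci}. By \eqref{eq:extrap}, uniformly in $r\in\Rset$, this distance is at most
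\begin{equation}\label{eq:dist}
|r^k-\rho^k|\,|\theta_m|+|r|^kO_p\bigl(\sqrt{(m\wedge\tau)/T}\bigr)+b_h(r)+b_h(\rho).
\end{equation}
If $\tau\gtrsim m$, then $\rho^m\gtrsim1$, and the remainder in Lemma~\ref{lem:root}(iii) is $o_p(T\zeta\sqrt\tau)$. Parts (ii) and (iii) of that lemma therefore give
\begin{equation}\label{eq:Delta}
\Delta=O_p\{(T\tau)^{-1/2}\}\qquad\text{if }\tau\gtrsim m .
\end{equation}
We distinguish three cases. Only the first can occur with geometric weights.

\emph{Case 1: $\tau\gtrsim m$ and $h\lesssim\sqrt{T\tau}$.} Here $h\Delta=O_p(1)$, so $|r/\rho|^j=O_p(1)$ uniformly in $j\le h$ and $r\in\Rset$. By \eqref{eq:R1}, the last three terms of \eqref{eq:dist} are $O_p(R_1)$. The first is $O_p(h\rho^k\Delta)=O_p(R_2)$.

\emph{Case 2: $\tau\gtrsim m$ and $h/\sqrt{T\tau}\to\infty$.} By \eqref{eq:H}, $h\lesssim T/\log T$. Hence $h/(\tau\log T)\to\infty$, $k\ge h/2$ eventually, and $\Delta=o_p(1/\tau)$. With probability tending to one, all $r\in\Rset$ satisfy $|r|\le1-1/(2\tau)$. Then $|r|^k$ and $\rho^k$ are smaller than any power of $T$. Splitting the sum at $h/2$ gives $b_h(r)^2\lesssim\tau h^{-2s}+|r|^h$. By \eqref{eq:R1b}, the expression \eqref{eq:dist} is $O_p(R_1)$.

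\emph{Case 3: $\tau/m\to0$.} By the definition of $\Sset$, Lemma~\ref{lem:lp} and \eqref{eq:basic}, there is $c_*\in(0,1/2)$ such that, with probability tending to one, $|r|\le q:=1-c_*/\tau$ for all $r\in\Rset\cup\{\rho\}$. For large $T$ and $m\le j\le h$,
\[
(h/j)^s\le e^{s(h-j)/m}\le q^{-(h-j)/2}.
\]
Using $m^s\asymp\sqrt T$ and \eqref{eq:R1b}, we obtain
\begin{equation}\label{eq:case3}
b_h(q)+q^{k/2}\sqrt{\tau/T}\lesssim\sqrt\tau\,h^{-s}\lesssim R_1 .
\end{equation}
This controls the last three terms of \eqref{eq:dist}. For the first, Cauchy--Schwarz and Lemma~\ref{lem:sum} give $|\theta_m|\lesssim\rho^m+\sqrt{\tau/T}$. If $\rho^m\lesssim\sqrt{\tau/T}$, then \eqref{eq:case3} suffices.

Otherwise we may assume $\rho^m/\sqrt{\tau/T}\to\infty$. This forces $\tau\to\infty$, because $m$ grows as a power of $T$. By Lemma~\ref{lem:sum}, the remainder in Lemma~\ref{lem:root}(iii) is
\[
O_p(\sqrt T\zeta\tau+T\zeta\rho^m)=o_p(\rho^mT\zeta\sqrt\tau).
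\]
Hence $\rho^m\Delta=O_p\{(T\tau)^{-1/2}\}$. The first term of \eqref{eq:dist} is then at most
\[
kq^{k-1}\Delta|\theta_m|=O_p\bigl(q^{k/2}\sqrt{\tau/T}\bigr)=O_p(R_1).
\]

\medskip\noindent\emph{Proof of (ii).}
We construct two alternatives. Fix a small $\varepsilon>0$. For the first, replace $C(z)$ by $C(z)+\nu_1f(z)'$, where
\[
f(z)=\frac{\varepsilon\mu}{R_1}\sum_{j=1}^h\frac{\rho^{h-j}}{T+w_j^2}z^j .
\]
Then $\sum_j(T+w_j^2)\|f_j\|^2=\varepsilon^2$, and $\theta_h$ increases by $\varepsilon R_1$. The norm $\{\sum_j(1+j)^{2s}\|G_j\|^2\}^{1/2}$ on power series dominates the $\ell^1$ norm and is submultiplicative, both up to constants. A Neumann series therefore shows that $B$ changes by $O(\varepsilon)$ in this norm. So the alternative lies in $\mathcal P$ for small $\varepsilon$. Under the alternative,
\[
B(L)(I_K-DL)y_t=u_t+B(L)\nu_1f(L)'u_t ,
\]
and the last term is predictable. The Kullback--Leibler divergence from the alternative to $P_T$ is thus
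\[
\tfrac12\sum_t\E\|\Sigma^{-1/2}B(L)\nu_1f(L)'u_t\|^2\lesssim T\sum_j\|f_j\|^2\le\varepsilon^2 .
\]

The second alternative replaces $\rho$ by $\rho'=\rho-\varepsilon/\sqrt{T\tau}$. It lies in $\mathcal P$ for large $T$. Under $P_T$ its residual is $u_t+(\rho-\rho')B(L)\nu_1x_{t-1}$, so the divergence from $P_T$ to this alternative is $O\{(\rho-\rho')^2T\tau\}=O(\varepsilon^2)$. By Pinsker's inequality, both alternatives are within total variation $\eta$ of $P_T$ when $\varepsilon$ is small. Let $P_T'$ be the one that changes $\theta_h$ more.

It remains to consider subsequences with $R_2/R_1\to\infty$. If $h\le m$, then $R_2^2\lesssim(h\wedge\tau)/T\lesssim R_1^2$. In Case 2, $R_2$ is smaller than any power of $T$. In Case 3, $R_2\lesssim\sqrt{\tau/T}(\tau/h)^s\lesssim R_1$. So we are in Case 1, with $h>m$. Uniformly in $r\in[\rho',\rho]$, we then have $r^h\asymp\rho^h$ and
\[
\frac{d}{dr}\sum_{j\le h}r^{h-j}\mu'c_j=hr^{h-1}\{\mu'\bar c+o(1)\}+O\{hb_h(\rho)\}.
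\]
Here the terms $j\le m$ are handled by dominated convergence, since $r^{-m}\lesssim1$ and $r\to1$, and the others by Cauchy--Schwarz. Integrating over $[\rho',\rho]$ shows that $\theta_h$ changes by at least a positive multiple of $R_2$, minus $O(R_1)$. This proves the separation claim.

An estimator with error below $c_0R_T/2$ distinguishes the two laws, which gives the claim on estimators. A uniformly valid interval contains both values of $\theta_h$ with $P_T$-probability at least $1-2\alpha-\eta-o(1)$, which gives the claim on length. \qed

\subsection{Proof of Theorem~\ref{thm:sharp}}

If $h>m_-$, regularity implies $h\lesssim\tau$. In that event $\rho\to1$, $\rho^h\gtrsim1$, $\sigma_n^2\asymp m$ and $V_T\gtrsim m$. Put $J=\Sigma\bar c\bar c'/\omega^2$. In case (b) with $h>m$, set
\[
\delta=(TV_T)^{-1/2}k\rho^{k-2m}(1-\rho^2)\theta_m ,
\]
and otherwise set $\delta=0$. By \eqref{eq:V}, $|\delta|\lesssim(T\tau)^{-1/2}$. With $F^{(n)}$ as in Lemma~\ref{lem:lp}, define
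\[
F(z)=V_T^{-1/2}\rho^kF^{(n)}(z)+\sqrt T\,\delta J\sum_{j>m}\rho^{j-1}z^j .
\]
The two parts involve disjoint lags. In case (c), the second term of \eqref{eq:V} is $O(h^2/\tau)=o(m)$. Direct calculation now gives $\|F\|_\Sigma\to1$ in every case. The other conditions of Lemma~\ref{lem:quad}(ii) hold because $m=o(T)$, and because $\tau=o(T)$ whenever $\delta\ne0$. Thus $Q_T(F)\xrightarrow{d}N(0,1)$.

\medskip\noindent\emph{Proof of (i).}
We show that
\begin{equation}\label{eq:lin}
\sqrt{T/V_T}\,(\widetilde\theta_h-\theta_h)=Q_T(F)+o_p(1).
\end{equation}
For $h\le m$ this is Lemma~\ref{lem:lp}. For $h>m$, \eqref{eq:Delta} gives $k\Delta=o_p(1)$ in both (b) and (c). Also $b_h(1)\lesssim1/w_m=o(T^{-1/2})$. Hence
\[
\widetilde\theta_h-\theta_h=\{1+o_p(1)\}\rho^k(\widehat\theta_m-\theta_m)+\{1+o_p(1)\}k\rho^k\theta_m(\widehat\rho-\rho)+o(T^{-1/2}).
\]
In case (b), Lemmas~\ref{lem:lp} and~\ref{lem:root}(iv) give \eqref{eq:lin}. In case (c), $k\Delta=o_p(\sqrt{m/T})$, so the second term is negligible and \eqref{eq:lin} again follows. Applying this last bound to every $r\in\Rset$ gives the length formula stated after the theorem.

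\medskip\noindent\emph{Proof of (ii).}
Let $\chi=C(1)\Sigma\bar c/\omega^2$, so that $\nu_1'\chi=1$ and $B(1)\chi\bar c'=J$. Put
\[
\Pi(z)=\sum_{j=1}^{m_-}\bigl(T^{-1/2}F_j-\delta\rho^{j-1}J\bigr)z^j .
\]
Let $P_{T,g}$ have the same innovation law as $P_T$, with
\[
B_g(z)=\{I_K-g\Pi(z)\}B(z),\qquad D_g=D+g\delta\chi\nu_1' .
\]

We first check that $P_{T,g}\in\mathcal P$ for large $T$; for the remaining $T$, set $P_{T,g}=P_T$. The matrix $D_g$ has first row $(\rho+g\delta)\nu_1'$ and the same lower right block as $D$. If $\delta\ne0$, then $\delta=o(1-\rho)$. Thus Assumption~\ref{ass:par}(i) and regularity are preserved. Next,
\[
\sum_ja^{-j}\|\Pi_j\|\lesssim a^{-m_-}/\sqrt T\to0 .
\]
This weighted $\ell^1$ norm is submultiplicative, so $(I_K-g\Pi)^{-1}-I_K$ also tends to zero in it. By Young's inequality, the sums in Assumption~\ref{ass:par}(ii)--(iii) converge to their values under $P_T$, where the inequalities are strict.

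Under $P_T$, the residual of $P_{T,g}$ is $u_t-g\Xi(L)u_t$, where
\[
\Xi(z)=\Pi(z)+\delta z\{I_K-g\Pi(z)\}\frac{B(z)\chi c(z)'}{1-\rho z}.
\]
We claim that $\|\sqrt T\,\Xi-F\|_\Sigma\to0$. If $\delta\ne0$, Lemma~\ref{lem:quad}(iii) allows us to replace $B(z)\chi c(z)'$ by $J$ at a cost $O(\sqrt T|\delta|)=O(\tau^{-1/2})$. The factor $I_K-g\Pi$ can be dropped because $\Pi\to0$ in $\ell^1$ and $\sqrt{T\tau}|\delta|\lesssim1$. After these replacements, $\sqrt T\,\Xi$ and $F$ differ only at lags $m_-<j\le m$. The differences vanish if $h\le m_-$, and each is $O(m^{-1/2})$ otherwise. Since $m-m_-=o(m)$, the claim follows.

The Gaussian likelihood and Lemma~\ref{lem:quad}(ii) now give
\begin{align*}
\log\frac{dP_{T,g}}{dP_T}
&=gQ_T(\sqrt T\,\Xi)-\frac{g^2}2\sum_t\|\Sigma^{-1/2}\Xi(L)u_t\|^2\\
&=gQ_T(F)-\frac{g^2}2+o_p(1).
\end{align*}
So the family is locally asymptotically normal with unit information. By \eqref{eq:lin} and Le Cam's third lemma, $\sqrt{T/V_T}\{\widetilde\theta_h-\theta_h(P_T)\}\xrightarrow{d}N(g,1)$ under $P_{T,g}$. Part (i) also applies under $P_{T,g}$. Comparing the two limits by the convergence of types theorem yields
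\[
\sqrt{T/V_T}\,\{\theta_h(P_{T,g})-\theta_h(P_T)\}\to g .
\]
For a locally asymptotically normal family with unit information and a parameter with this drift, the H\'ajek--Le Cam theorem bounds the local minimax risk below by $\E\mathcal L(|N(0,1)|)$ (van der Vaart and Wellner, 1996, Theorem 3.11.5). This is the stated inequality.

For the last claim, contiguity transfers the bound on the length to every $P_{T,g}$. Apply the inequality to the midpoint of the interval, with $\mathcal L(x)=1\{x>\kappa\}$. \qed

\subsection{Auxiliary lemmas}\label{sec:lem}

\begin{lemma}[Linear processes]\label{lem:quad}
\textup{(i)} Let $f_t$ and $g_t$ be $1$-Lipschitz functions, vanishing at zero, of two causal linear processes in $u_t$. Suppose their coefficients at lags below $T$ have $\ell^1$ norm at most $A_1$ and $\ell^2$ norm at most $A_2$. Then any sum of $f_tg_t$ over a subset of $\{1,\dots,T\}$ has variance $O(TA_1^2A_2^2)$.

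\textup{(ii)} If $\|F\|_\Sigma\to1$, $\sum_j\|F_j\|=o(\sqrt T)$ and $\sum_jj\|F_j\|^2=o(T)$, then
\[
T^{-1}\sum_{t=1}^T\|\Sigma^{-1/2}F(L)u_t\|^2\xrightarrow{p}1,\qquad Q_T(F)\xrightarrow{d}N(0,1).
\]

\textup{(iii)} For $\rho\in[0,1]$, the $\ell^2$ norm of $\{G(z)-G(1)\}/(1-\rho z)$ is at most $\sqrt2\sum_jj\|G_j\|$.
\end{lemma}

\begin{lemma}[Short projections]\label{lem:lp}
For any sequence $1\le n\le m$, $\widehat\Sigma_n-\Sigma=o_p(1)$, $\widehat\sigma_n/\sigma_n\xrightarrow{p}1$, and
\[
\sqrt T(\widehat\theta_n-\theta_n)=Q_T(F^{(n)})+o_p(\sigma_n),\qquad
F^{(n)}(z)=\sum_{j=1}^n\Sigma\beta_{n-j}\mu'\Sigma^{-1}z^j .
\]
Here $\|F^{(n)}\|_\Sigma^2=\sigma_n^2\mu'\Sigma^{-1}\mu$.
\end{lemma}

\begin{lemma}[The distant instrument]\label{lem:root}
\textup{(i)} $\liminf_TP(\rho\in\Rset)\ge1-\alpha_1$.

\textup{(ii)} $\Delta|H|=O_p(\sqrt T\zeta)$.

\textup{(iii)} $T\zeta\sqrt\tau/\sum_tz_tx_t=O_p(1)$, and
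\[
H=\rho^m\sum_tz_tx_t+O_p\Bigl(\sqrt T\zeta\,(m\wedge\tau)+T\zeta\sum_{j=1}^m\rho^{m-j}j^{-s}\Bigr).
\]

\textup{(iv)} Let $\bar x_t=\sum_{j\ge0}\rho^j\bar c'u_{t-j}$. In the geometric case, if $m\lesssim\tau=o(\lambda_T^2)$, then
\[
\widehat\rho-\rho=\frac{1-\rho^2}{T\rho^m\omega^2}\sum_{t=1}^T(\bar c'u_t)\bar x_{t-m-1}+o_p\{(T\tau)^{-1/2}\}.
\]
\end{lemma}

\begin{lemma}\label{lem:sum}
For fixed $b>1$, uniformly in $q\in[0,1)$, $\sum_{j=1}^mq^{m-j}j^{-b}\lesssim q^m+m^{-b}/(1-q)$.
\end{lemma}

\subsection{Proofs of auxiliary lemmas}

We use two standard results. The Efron--Stein inequality bounds the variance of a function of independent variables by half the sum, over those variables, of the mean squared change when one is replaced by an independent copy (Boucheron et al., 2013, Theorem 3.1). A martingale array converges in law to $N(0,1)$ if its total conditional variance tends to one in probability and the fourth moments of its increments sum to $o(1)$ (Hall and Heyde, 1980, Corollary 3.1 and the remarks after it).

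\subsubsection{Proof of Lemma~\ref{lem:quad}}

(i) Independence and the moment bound give $\|f_t\|_{L^4}+\|g_t\|_{L^4}\lesssim A_2$. Replacing one innovation changes $f_t$ and $g_t$ by amounts whose $L^4$ norms sum over $t$ to $O(A_1)$. By H\"older's inequality, the sum of products changes by $O(A_1A_2)$ in $L^2$. Now apply the Efron--Stein inequality.

(ii) The average in the statement is the conditional variance of the martingale $Q_T(F)$. Its mean is $\|F\|_\Sigma^2+O(\sum_jj\|F_j\|^2/T)\to1$, and its variance vanishes by (i). The fourth moments of the increments sum to $O(1/T)$.

(iii) The series $(1-z)/(1-\rho z)$ has $\ell^2$ norm at most $\sqrt2$, and $1-z^j=(1-z)\sum_{i<j}z^i$. \qed

\subsubsection{Proof of Lemma~\ref{lem:lp}}

\noindent\emph{Approximation by $p$ lags.}
Since $u_t=B(L)\xi_t$ and $\xi_t=y_t-Dy_{t-1}$, we can write $y_t$ as $u_t+\bar u_t$ plus a time-invariant linear function of $W_t$. Here $\bar u_t=-\sum_{j\ge p}B_j\xi_{t-j}$ is $\mathcal F_{t-1}$-measurable, and $\|\bar u_t\|_{L^2}\lesssim p^{-s}\le T^{-1/2}$. In the same way, each $u_{t-i}$ with $1\le i\le p/2$ is within $O(p^{-s})$ in $L^2$ of such a function of $W_t$. Moreover,
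\[
\E_{t-1}x_{t+n}=\rho^{n+1}x_{t-1}+\sum_{l=0}^n\rho^{n-l}\sum_{i\ge1}c_{l+i}'u_{t-i},
\]
and the part of each inner sum with $i>p/2$ has $L^2$ norm $O(p^{-s})$. Since $\sum_{l\le n}\rho^l\lesssim\sigma_n^2$, we obtain
\[
x_{t+n}=\beta_n'y_t+\pi'W_t+e_{t,n}+\bar e_t
\]
for some vector $\pi$, where $\bar e_t$ is $\mathcal F_{t-1}$-measurable and $\|\bar e_t\|_{L^2}\lesssim\sigma_n^2T^{-1/2}$.

\medskip\noindent\emph{A self-normalized bound.}
This step adapts an argument of Lai and Wei (1982). Let $\epsilon_t$ be a scalar martingale difference with conditional variance at most $v$. Let $X_t\in\mathbb R^{Kp}$ be predictable, with second moments bounded by a fixed power of $T$. Put $\mathbf S_t=I+\sum_{i\le t}X_iX_i'$ and $\mathbf m_t=\sum_{i\le t}X_i\epsilon_i$. Then
\[
\E[\mathbf m_t'\mathbf S_t^{-1}\mathbf m_t]\le\E[\mathbf m_{t-1}'\mathbf S_{t-1}^{-1}\mathbf m_{t-1}]+v\,\E[X_t'\mathbf S_t^{-1}X_t],
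\]
and $X_t'\mathbf S_t^{-1}X_t\le\log\det\mathbf S_t-\log\det\mathbf S_{t-1}$. Summing and using Jensen's inequality gives, in stacked notation,
\begin{equation}\label{eq:LW}
\E\bigl[\epsilon'X(I+X'X)^{-1}X'\epsilon\bigr]\lesssim v\,p\log T .
\end{equation}
The moment condition holds for $W_t$, because Schur triangularization gives $\|D^j\|\lesssim(1+j)^{K-1}$.

\medskip\noindent\emph{The design matrix.}
Write $W_t=\mathbf\Psi U_t+W_t^o$, where $U_t=(u_{t-1}',\dots,u_{t-p}')'$ and $W_t^o=\E_{t-p-1}W_t$. The inverse of $\mathbf\Psi$ is the block triangular Toeplitz matrix of the coefficients of $B(z)(I_K-Dz)$, so $\|\mathbf\Psi^{-1}\|\lesssim1$. For a unit vector $\phi$, put $\psi=\mathbf\Psi'\phi$. Then
\begin{align*}
\|W\phi\|^2+1&\ge\min_{\phi_1}\bigl\{\|U\psi+W^o\phi_1\|^2+\|\phi_1\|^2\bigr\}\\
&=\psi'\bigl\{U'U-U'W^o(I+W^{o\prime}W^o)^{-1}W^{o\prime}U\bigr\}\psi .
\end{align*}
We have $\|U'U/T-I_p\otimes\Sigma\|=O_p(p/\sqrt T)$. Applying \eqref{eq:LW} to each column of $U$ shows that the subtracted matrix has trace $O_p(p^2\log T)=o_p(T)$. Hence $W'W\succeq I$ with probability tending to one. On that event, the projection $P_W$ on the columns of $W$ satisfies $P_W\preceq2W(I+W'W)^{-1}W'$.

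\medskip\noindent\emph{The expansion.}
Stack $u_t'$, $\bar u_t'$, $e_{t,n}$ and $\bar e_t$ as $u$, $\bar u$, $e$ and $\bar e$. Apply \eqref{eq:LW} to each column of $u$ and to each term $\beta_{n-j}'u_{t+j}$ of $e_{t,n}$. Minkowski's inequality and \eqref{eq:basic} give
\[
\|P_Wu\|=O_p(\sqrt{p\log T}),\qquad\|P_We\|=O_p(\sigma_n^2\sqrt{p\log T}).
\]
Also $\|\bar u\|=O_p(1)$ and $\|\bar e\|=O_p(\sigma_n^2)$. The vector $u'\bar e$ is a martingale, and $\bar u'e$ is a sum over $j$ of martingales with $L^2$ norms $O(\|\beta_{n-j}\|)$. Both are $O_p(\sigma_n^2)$. Therefore
\begin{align*}
\widehat\Sigma_n&=T^{-1}(u+\bar u)'(I-P_W)(u+\bar u)=\Sigma+o_p(1),\\
T\widehat\Sigma_n(\widehat\beta_n-\beta_n)&=(u+\bar u)'(I-P_W)(e+\bar e)=u'e+O_p(\sigma_n^2p\log T).
\end{align*}
The remainder is $o_p(\sqrt T\sigma_n)$, because $\sigma_n^2\lesssim p$ and $s>3/2$. The difference between $\mu'\Sigma^{-1}u'e$ and $\sqrt TQ_T(F^{(n)})$ consists of end-of-sample terms with variance $O(n\sigma_n^2)$. This proves the expansion.

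Finally, these bounds show that the regression residual vector is within $o_p(\sqrt T\sigma_n)$ of $e$. Lemma~\ref{lem:quad}(i) gives $\|e\|^2/(T\sigma_n^2)\xrightarrow{p}1$. \qed

\subsubsection{Proof of Lemma~\ref{lem:root}}

\noindent\emph{Moments of the instrument.}
We have $\E x_t^4\lesssim(\E x_t^2)^2\asymp(t\wedge\tau)^2$. Hence $\E z_t^4\lesssim\zeta^4$, and the Paley--Zygmund inequality gives $\E Z^2\asymp T\zeta^2$. We show that, for each fixed $j$,
\begin{equation}\label{eq:lln}
\sum_t(z_tz_{t-j}-\E z_tz_{t-j})=o_p(T\zeta^2),
\end{equation}
and at the same time prove the first claim of (iii).

Suppose $\tau\lesssim\lambda_T^2$, so that $\zeta^2\asymp\tau=o(T)$. By Lemma~\ref{lem:quad}(i), the sum in \eqref{eq:lln} has variance $O(T\tau^3)$, which proves \eqref{eq:lln}. The first claim of (iii) then follows from $z_tx_t\ge z_t^2$.

Suppose instead that $\tau/\lambda_T^2\to\infty$, and fix $\varepsilon>0$. By Lyapunov's theorem and \eqref{eq:basic}, $x_t/\sigma_t$ is asymptotically standard normal, uniformly over $\varepsilon T\le t\le T-m-1$. On this range $\sigma_t^2\asymp\tau$, while $x_t-x_{t-j}$ is bounded in $L^2$. So $z_tz_{t-j}=\lambda_T^2$ with probability tending to one, uniformly on the range. Since $|z_t|\le\lambda_T$ and $\varepsilon$ is arbitrary, \eqref{eq:lln} follows. Next, $z_tx_t$ is nonnegative, and for large $T$ it is at least $\varepsilon\lambda_T\sqrt\tau$ when $|x_t|\ge\varepsilon\sqrt\tau$. By normality and Markov's inequality, this happens for at least half of the dates in $[T/2,T-m-1]$ with probability $1-O(\varepsilon)-o(1)$. This proves the first claim of (iii).

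\medskip\noindent\emph{Proof of (i) and (ii).}
Write $N(\rho)=N_0+N_1$, where
\[
N_0=\sum_{i=1}^Tu_i'G_i,\qquad G_i=\sum_{j=0}^mc_jz_{i+j-m-1},\qquad
N_1=\sum_tz_t\sum_{j>m}c_j'u_{t+m+1-j}.
\]
The vectors $G_i$ are predictable, so $N_0$ is a martingale. Its conditional variance is
\[
v_T=\sum_iG_i'\Sigma G_i=\sum_{|t-t'|\le m}z_tz_{t'}\gamma_{t-t'},\qquad
\gamma_j=\sum_{i=0}^{m-|j|}c_i'\Sigma c_{i+|j|}.
\]
Since $c(z)'B(z)\nu_1=1$, the norm of $\sum_{j\le m}c_jz^j$ is bounded away from zero on the unit circle for large $T$. Parseval's identity gives $Z^2\lesssim v_T\le\bar C^2\|\Sigma\|Z^2$. The tails of $\sum_j|\gamma_j|$ are uniformly small, so \eqref{eq:lln} implies $v_T/\E v_T\xrightarrow{p}1$. The fourth moments of the increments of $N_0$ sum to $O(T\zeta^4)$. Thus $N_0/\sqrt{v_T}\xrightarrow{d}N(0,1)$.

The sum $\sum_{t\le T}(\sum_{j>m}c_j'u_{t-j})^2$ has mean at most $T\|\Sigma\|/w_m^2$. Its variance tends to zero by Lemma~\ref{lem:quad}(i), with $A_1\to0$ and $A_2^2\le1/T$. By Cauchy--Schwarz,
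\begin{equation}\label{eq:N1}
|N_1|\le Z\bigl\{(T\|\widehat\Sigma\|)^{1/2}/w_m+o_p(1)\bigr\}.
\end{equation}
Lemma~\ref{lem:quad}(i) also gives
\[
\sum_{|j|\le m}\E|\widehat\gamma_j(\rho)-\gamma_j|\lesssim m/\sqrt T+\sum_{j>m}\|c_j\|\to0,
\]
so $\widehat v(\rho)/v_T\xrightarrow{p}1$. By \eqref{eq:basic} and Lemma~\ref{lem:lp}, $P(\rho\in\Sset)\to1$. These facts prove (i).

They also give $N(\rho)=O_p(Z)$. When $\rho\in\Sset$, we have $|N(\widehat\rho)|\le|N(\rho)|$. The truncation of $\widehat v$ therefore implies $\sup_{r\in\Rset}|N(r)|=O_p(Z)$. Since $N(\rho)-N(r)=(r-\rho)H$, part (ii) follows.

\medskip\noindent\emph{Proof of the expansion in (iii).}
Use
\[
x_{t+m}=\rho^mx_t+e_{t,m}+\sum_{j=1}^m\rho^{m-j}\E_t[\nu_1'\xi_{t+j}].
\]
The sum $\sum_tz_te_{t,m}$ is a sum over $j$ of martingales with $L^2$ norms $O(\sqrt T\zeta\|\beta_{m-j}\|)$. Also $\|\E_t[\nu_1'\xi_{t+j}]\|_{L^2}\lesssim1/w_j\lesssim j^{-s}$. The claim follows from \eqref{eq:basic} and Cauchy--Schwarz.

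\medskip\noindent\emph{Proof of (iv).}
Lemma~\ref{lem:quad}(iii) gives $\|x_t-\bar x_t\|_{L^2}\lesssim1$. For $t\le T-m-1$, we also have $\E(z_t-x_t)^2\le\E x_t^4/\lambda_T^2=o(\tau)$. Part (iii) and Lemma~\ref{lem:quad}(i) then give
\[
H=\frac{T\rho^m\omega^2}{1-\rho^2}\{1+o_p(1)\}.
\]
Since $\|\bar x_{t+j}-\bar x_t\|_{L^2}\lesssim j$, we have $\|G_i-\bar c\,\bar x_{i-m-1}\|_{L^2}=o(\sqrt\tau)$ uniformly in $i\le T-m$. The last $m$ indices contribute variance $O(m\tau)$. By \eqref{eq:N1} and $T/w_m^2\to0$,
\[
N(\rho)=\sum_{t=1}^T(\bar c'u_t)\bar x_{t-m-1}+o_p(\sqrt{T\tau}).
\]
The zero $\rho+N(\rho)/H$ of $N$ therefore has the stated expansion. It equals $\rho+o_p(1/\tau)$, and $m\lesssim\tau$. By \eqref{eq:basic} and the factor $2$ in the definition of $\Sset$, it belongs to $\Sset$, and hence equals $\widehat\rho$, with probability tending to one. \qed

\subsubsection{Proof of Lemma~\ref{lem:sum}}

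The case $q=0$ is immediate. Otherwise put $x=-\log q\ge1-q$. The terms with $j\le1/x$ sum to $O(q^m)$. Those with $j>m/2$ sum to $O\{m^{-b}/(1-q)\}$. The remaining terms sum to at most a constant times
\[
e^{-xm/2}x^{b-1}=m^{-b}x^{-1}(xm)^be^{-xm/2}\lesssim m^{-b}/(1-q).
\]
This proves the lemma. \qed

\end{document}
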